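# A SHORT PROOF OF THE TWO-SIDED UNIDIRECTIONAL MEAN VALUE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Khlopin's two-sided mean value inequality for the Fréchet subdifferential of a continuous function on a Fréchet smooth Banach space. The function, minus a linear term, is minimized along the translates of one segment. Any subgradient of the resulting marginal function at a sufficiently small translation is the required subgradient. The proof uses no earlier mean value inequality, no fuzzy sum rule, and no division into cases. Its only auxiliary fact, the density of points of subdifferentiability, is also proved in full.

**Keywords:** Fréchet subdifferential, Smooth Banach space, Mean value inequality, Marginal function.

## 1. Introduction

The subject of this note is the following result of Khlopin.

**Proposition 1** [7, Theorem 1]. *Suppose that $\mathbb X$ is a Fréchet smooth Banach space with closed unit ball $B$, that $f:\mathbb X\to\mathbb R$ is continuous, and that $u,v\in\mathbb X$. Whenever $s<f(v)-f(u)$ and $\varepsilon>0$, some point $z\in[u;v]+\varepsilon B$ and some Fréchet subgradient $\zeta\in\hat\partial f(z)$ satisfy*

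$$s<\zeta(v-u)\quad\text{and}\quad |f(z)-f(u)|\le |s|+\varepsilon. \tag{1.1}$$

The proof in [7], the only one known to us, rests on two mean value inequalities of Ledyaev and Treiman [9, Theorems 2.1 and 2.2], each of which bounds $f(z)$ on one side. For $s<0$, it distinguishes three cases to decide which of the two to use. For $s\ge0$, it passes to an auxiliary function on $\mathbb X\times\mathbb R$.

We use neither inequality. Instead, for a number $\sigma$ slightly larger than $s$ and a suitable $a\in[0;1)$, we consider the marginal function

$$g(y)=\min_{t\in[a;1]}\big(f(y+t(v-u))-\sigma t\big).$$

Being continuous, it has subgradients at points arbitrarily close to $u$. One inequality, immediate from the definition of $g$, shows both that they are subgradients of $f$ and that their values at $v-u$ are at least $\sigma$. The choice of $a$ determines the limit of the corresponding values of $f$, so the upper and lower bounds come together.

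One-sided inequalities of this type go back to Zagrodny [12] and Subbotin [11]; see also [10]. A common way to prove them has two stages. First one finds a point from which $f$ grows fast enough in the given direction, as in [8, Proposition 1]. Then one converts this growth into a nearby subgradient, as in [6, Theorem 2.1]. The closest argument to ours that we know is the proof of the multidirectional inequality by Hamamdjiev, Ivanov, and Zlateva [5], which follows this plan. Our choice of $a$ is the classical last-crossing argument of real analysis, and is a one-dimensional form of their choice of a maximal point of a sublevel set [5, Proposition 2.2]. Subtracting a term linear in an extra variable is a device used in [1, 5, 7].

The main difference lies in the second stage. In [5, Proposition 3.3], it requires a sequence of distance penalties, a fuzzy sum rule, and an argument that keeps the approximate minimizers off the boundary of a ball. Here the function $g$ replaces these steps. The general technique of applying a density theorem to a marginal function and transferring its subgradient to a minimizer is well known; see [3, Sects. 1.5 and 3.1]. The density theorem we need, and the iteration that proves it, are due to Borwein and Preiss [2]. Our contribution is the observation that, with the above $g$, density alone yields (1.1).

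Section 2 fixes the notation. Section 3 proves the density theorem for completeness. A reader who knows it can go directly to the proof of Proposition 1 in Section 4.

## 2. Definitions and notation

Throughout, $\mathbb X$ is a real Banach space, $\mathbb X^*$ is its dual, $B$ is the closed unit ball of $\mathbb X$, and $[u;v]$ is the segment with endpoints $u$ and $v$. The space $\mathbb X$ is *Fréchet smooth* if some equivalent norm is of class $C^1$ on $\mathbb X\setminus\{0\}$. The square of such a norm is of class $C^1$ on all of $\mathbb X$, and its derivative is bounded on bounded sets.

For a function $g:\mathbb X\to\mathbb R$, the *Fréchet subdifferential* $\hat\partial g(y)$ consists of all $\zeta\in\mathbb X^*$ such that

$$g(y+h)-g(y)\ge \zeta h+o(\|h\|)\quad\text{as}\quad h\to0. \tag{2.1}$$

This is the standard analytic form of the definition by normals to the epigraph used in [7]; see [10, Sect. 1.3]. The set $\hat\partial g(y)$ does not change under an equivalent renorming.

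## 3. Density of points of subdifferentiability

**Lemma 1** (Borwein and Preiss [2]). *If $\mathbb X$ is Fréchet smooth and $g:\mathbb X\to\mathbb R$ is continuous, then the set of points $y$ with $\hat\partial g(y)\neq\varnothing$ is dense in $\mathbb X$.*

P r o o f. We may work with the smooth norm. Fix $x_0\in\mathbb X$, and take any $r>0$ so small that $g\ge g(x_0)-1$ on $D\triangleq x_0+3rB$. Starting from $g_0\triangleq g$ and $x_0$, choose functions $g_k$ and points $x_k\in D$ recursively so that, for all $k\ge 0$,

$$g_k(x_k)\le\inf_D g_k+8^{-k},\qquad g_{k+1}(x)=g_k(x)+2^{1-k}r^{-2}\|x-x_k\|^2 .$$

This is possible because every $g_k\ge g$ is bounded below on $D$. Since $g_{k+1}(x_k)=g_k(x_k)$, we have

$$2^{1-k}r^{-2}\|x_{k+1}-x_k\|^2=\big(g_{k+1}(x_{k+1})-g_{k+1}(x_k)\big)+\big(g_k(x_k)-g_k(x_{k+1})\big)\le 2\cdot 8^{-k}.$$

Thus $\|x_{k+1}-x_k\|\le 2^{-k}r$, and the points $x_k$ converge to some $y\in x_0+2rB$, an interior point of $D$.

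The function

$$p(x)\triangleq\sum_{k=0}^\infty 2^{1-k}r^{-2}\|x-x_k\|^2$$

is of class $C^1$, because this series and the series of derivatives converge uniformly on bounded sets. The functions $g_k$ increase to $g+p$. Hence, for $x\in D$ and $j\le k$,

$$g_j(x_k)\le g_k(x_k)\le (g+p)(x)+8^{-k}.$$

Letting $k\to\infty$ and then $j\to\infty$, we see that $y$ minimizes $g+p$ on $D$. Therefore $-p'(y)\in\hat\partial g(y)$. Since $\|y-x_0\|\le2r$ and $r$ can be arbitrarily small, the lemma follows. □

## 4. Two-sided mean value inequality

We prove Proposition 1 in the slightly more precise form that the argument gives.

**Theorem 1.** *Suppose that $\mathbb X$ is Fréchet smooth, $f:\mathbb X\to\mathbb R$ is continuous, $u,v\in\mathbb X$, $s<f(v)-f(u)$, and $\varepsilon>0$. Then there are $a\in[0;1)$, $z\in\mathbb X$, and $\zeta\in\hat\partial f(z)$ such that*

$$s<\zeta(v-u),\qquad \|z-u-a(v-u)\|<\varepsilon,\qquad |f(z)-f(u)-as|<\varepsilon. \tag{4.1}$$

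*In particular, $z\in[u;v]+\varepsilon B$ and (1.1) holds.*

P r o o f. Fix $\sigma\in(s;s+\varepsilon)$ with $\sigma<f(v)-f(u)$, and put

$$w\triangleq v-u,\qquad F(y,t)\triangleq f(y+tw)-\sigma t .$$

Then $F(u,0)=f(u)<F(u,1)$. Let $a$ be the largest $t\in[0;1]$ with $F(u,t)=f(u)$. We have $a<1$ and, by the intermediate value theorem,

$$F(u,t)>F(u,a)=f(u)\quad\text{for all}\quad t\in(a;1]. \tag{4.2}$$

**The point.** The function

$$g(y)\triangleq\min_{t\in[a;1]}F(y,t)$$

is continuous, since $F$ is continuous and $[a;1]$ is compact. By Lemma 1, there are points $y_n\to u$ with $\hat\partial g(y_n)\ne\varnothing$. Choose $t_n\in[a;1]$ with $g(y_n)=F(y_n,t_n)$. As $F(y_n,t_n)\le F(y_n,a)$, every cluster point $t$ of $(t_n)$ satisfies $F(u,t)\le F(u,a)$. So $t_n\to a$ by (4.2), and consequently

$$y_n+t_nw\to u+aw,\qquad f(y_n+t_nw)\to f(u+aw)=f(u)+a\sigma .$$

Since $|a\sigma-as|<\varepsilon$, we can fix $n$ such that $t_n<1$ and the point $z\triangleq y_n+t_nw$ satisfies the last two inequalities in (4.1).

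**The subgradient.** Take any $\zeta\in\hat\partial g(y_n)$. For all $h\in\mathbb X$ and $\tau\in[0;1-t_n]$, the definition of $g$ gives

$$\begin{aligned} g(y_n+h-\tau w)-g(y_n)&\le F(y_n+h-\tau w,\,t_n+\tau)-F(y_n,t_n)\\ &=f(z+h)-f(z)-\sigma\tau. \end{aligned}\tag{4.3}$$

Bound the left-hand side from below by (2.1). With $\tau=0$, we get

$$\zeta h+o(\|h\|)\le f(z+h)-f(z),$$

that is, $\zeta\in\hat\partial f(z)$. With $h=0$, we get

$$-\tau\,\zeta w+o(\tau)\le-\sigma\tau\quad\text{as}\quad\tau\downarrow0,$$

whence $\zeta w\ge\sigma>s$. □

**Remark 1.** The proof allows $u=v$. In this degenerate case, Proposition 1 with $s=-1$ already yields Lemma 1. So the only auxiliary fact used above is one that every proof of Proposition 1 must establish.

**Remark 2.** The smoothness of $\mathbb X$ enters only through Lemma 1. Fabian [4] proved that a lower semicontinuous function on an Asplund space is Fréchet subdifferentiable on a dense subset of its domain. With this result in place of Lemma 1, the same proof gives Theorem 1 for continuous real-valued functions on any Asplund space.

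## REFERENCES

1. Aussel D., Corvellec J.-N., Lassonde M. Nonsmooth constrained optimization and multidirectional mean value inequalities. *SIAM J. Optim.*, 1999. Vol. 9, No. 3. P. 690–706.
2. Borwein J. M., Preiss D. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.*, 1987. Vol. 303, No. 2. P. 517–527.
3. Clarke F. H., Ledyaev Yu. S., Stern R. J., Wolenski P. R. *Nonsmooth Analysis and Control Theory.* New York: Springer-Verlag, 1998.
4. Fabian M. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolin. Math. Phys.*, 1989. Vol. 30, No. 2. P. 51–56.
5. Hamamdjiev M., Ivanov M., Zlateva N. *A Primal Approach to the Clarke–Ledyaev Inequality*, 2024. arXiv:2412.15640.
6. Jules F., Lassonde M. *Subdifferential Test for Optimality*, 2012. arXiv:1212.0532.
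7. Khlopin D. V. On two-sided unidirectional mean value inequality in a Fréchet smooth space. *Ural Math. J.*, 2023. Vol. 9, No. 2. P. 132–140. DOI: 10.15826/umj.2023.2.011
8. Lassonde M. *Upper Semismooth Functions and the Subdifferential Determination Property*, 2017. arXiv:1703.03069.
9. Ledyaev Yu. S., Treiman J. S. Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions. *Russian Math. Surveys*, 2012. Vol. 67, No. 2. P. 345–373.
10. Mordukhovich B. S. *Variational Analysis and Generalized Differentiation I: Basic Theory.* Berlin: Springer-Verlag, 2006.
11. Subbotin A. I. On a property of the subdifferential. *Math. USSR-Sb.*, 1993. Vol. 74, No. 1. P. 63–78.
12. Zagrodny D. Approximate mean value theorem for upper subderivatives. *Nonlinear Anal.*, 1988. Vol. 12, No. 12. P. 1413–1428.
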